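\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\mP}{\mathbb{P}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{\Large\bf A short proof of semiparametric efficiency for multiple mediators in cluster-randomized trials: one functional and one identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tong, Cheng and Li obtained efficient influence functions, and the large-sample theory of the associated one-step estimators, for natural, interaction and spillover mediation effects in cluster-randomized trials with any number of mediators. We give a short, self-contained proof of these results. Their three families of estimands are cases of one functional, in which the mediators of a cluster are split into two blocks. The bias of its estimating function is exactly a sum of two products of errors. Applied under a perturbed distribution, this identity gives the efficient influence function, with no score decomposition and no differentiation of nuisance functions. Applied to fitted nuisance functions, it gives the product terms in all three remainder bounds. We also reprove the identification formulas, and we make explicit some conditions that the original proofs use but the printed statements omit.
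\end{abstract}

\noindent{\it Keywords:} Cross-fitting, efficient influence function, multiple mediators, multiple robustness, spillover, von Mises expansion

\section{Introduction}

Causal mediation analysis asks how much of a treatment effect passes through variables measured between treatment and outcome. For independent individuals, natural effects are identified under sequential ignorability \citep{imai}, and their efficiency theory is due to \citet{tchetgen}. With several unordered mediators, the relevant functionals integrate an outcome regression against a product of marginal mediator distributions. Influence functions for such functionals were derived by \citet{benkeser} and \citet{xia}, and second-order remainders were studied further by \citet{rubinstein}.

In a cluster-randomized trial (CRT), the mediator of one individual may also affect the outcomes of others \citep{vanderweele}. \citet{cheng} developed efficient estimators for this setting with one mediator, and \citet{ohnishi} gave a Bayesian analysis with two. \citet{tong}, hereafter TCL, treated any number of mediators. Their main result consists of the efficient influence functions (EIFs) of three families of mediation functionals (their Theorem 3) and an expansion of the one-step estimators with product remainders (their Theorem 4). More recently, \citet{ham} obtained EIFs and exact bias decompositions for related interventional estimands.

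To our knowledge, the supplement of TCL contains the only previous proof of their result. It quotes the EIF of the first family from \citet{cheng}. For each of the other two, it splits a pathwise derivative into four integrals and rewrites each integral using conditional scores. It then states three bias decompositions, whose proof is again referred to \citet{cheng}, and bounds them case by case.

We simplify this argument in three ways. First, we allow the division of the mediators into two blocks to depend on the individual, and we allow one block to be empty. The three families then become one. Second, we keep the density ratio as a single nuisance function. The bias then has two terms and follows from one conditional expectation (Lemma \ref{lem:bias}). Third, we read the EIF off the same identity, so that all the derivative calculations disappear. Beyond the definition of an EIF, the proofs need only conditional expectation, the Cauchy--Schwarz and Chebyshev inequalities, and the central limit theorem.

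The ingredients have precedents. The estimands, estimators and EIF formulas are those of TCL, who also use subsets of mediator coordinates to abbreviate their auxiliary functions. Lemma \ref{lem:bias} is a regrouped form of their Lemma 3, proved here directly, and its first term has the mixed-bias form of \citet{rotnitzky}. That a second-order expansion implies pathwise differentiability is a standard principle; see \citet[Section 3.2]{kennedy} and, for a general theorem under smoothness conditions, \citet{chen}. We verify it directly for the present functional. The cross-fitting argument is that of \citet{dml}. Our contribution is the reduction of the whole theory to one calculation.

Section \ref{sec:notation} fixes notation. Section \ref{sec:id} defines and identifies the common estimand. Section \ref{sec:est} states the efficiency results and compares them with the statements in TCL. Section \ref{sec:conc} concludes, and all proofs are in the Supplementary Material.

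\section{Notation and data structure}\label{sec:notation}

We observe $I$ independent copies of the cluster data $O=(Z,A,M,Y_1,\ldots,Y_N)$, with distribution $P$. Here $Z$ consists of the cluster size $N$ and all baseline covariates, $A\in\{0,1\}$ is the treatment, and $Y_j$ is the outcome of individual $j$. The vector $M\in\mM$ holds $K$ mediators for each individual, so its coordinates are indexed by $[K]\times[N]$, where $[n]=\{1,\ldots,n\}$. The range $\mM$ may depend on $N$. Densities are taken with respect to a product $dm$ of Lebesgue and counting measures. The potential mediators and outcomes are $M(c)$ and $Y_j(c,m)$, for $c\in\{0,1\}$.

Fix a known integrable weight $w=w(Z)$ with $E(w)\ne0$. The choices $w=1$ and $w=N$ give cluster-average and individual-average effects. For quantities $g_j$ indexed by individuals, and for $c\in\{0,1\}$, put
\[
\overline g=\frac1N\sum_{j=1}^Ng_j,\qquad \av{g_j}=w\,\overline g,\qquad H_c=\frac{\mathbf 1(A=c)}{\Pr(A=c)}.
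\]
We write $\mP_I$ for the average over clusters and $\lesssim$ for an inequality up to a constant factor. Dependence of functions on $Z$ is usually suppressed.

\section{Estimands and nonparametric identification}\label{sec:id}

For each individual $j$, choose a set of coordinates $\mU_j\subseteq[K]\times[N]$. Write $M=(U_j,V_j)$, where $U_j$ contains the coordinates in $\mU_j$ and $V_j$ contains the rest, and write $m=(u,v)$ accordingly. So that the blocks can be set separately, $\mM$ is understood to be the product of their ranges. An empty block ranges over a single point of unit mass and has density one. For $a,b\in\{0,1\}$, define
\begin{equation}\label{eq:estimand}
\theta=\frac{E\av{Y_j\{a,U_j(b),V_j(1)\}}}{E(w)}.
\end{equation}
Table \ref{tab} shows that \eqref{eq:estimand} covers all the functionals of TCL. Each of their effects, on the difference or a ratio scale, is a smooth function of finitely many of these. It therefore suffices to study one $\theta$ from the table.

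\begin{table}[ht]
\centering
\caption{The three families of mediation functionals as cases of \eqref{eq:estimand}.}\label{tab}
\small
\begin{tabular}{llll}
\toprule
Case & Notation in TCL & $(a,b)$ & $\mU_j$\\
\midrule
I & $\theta_1^{I}$ & $(0,0),(1,0),(1,1)$ & $[K]\times[N]$\\
II & $\theta_1^{II}(1,\mathbf a_{\mJ^*})$, $\emptyset\ne\mJ^*\subsetneq[K]$ & $(1,0)$ & $\mJ^*\times[N]$\\
III & $\theta_2(k,\mJ^*)$, $k\notin\mJ^*$ & $(1,0)$ & $\big((\mJ^*\cup\{k\})\times[N]\big)\setminus\{(k,j)\}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{assumption}[Design and positivity]\label{as:design}
(a) $M=M(A)$ and $Y_j=Y_j(A,M)$. (b) $A\sim\mathrm{Bernoulli}(\pi)$ with known $\pi\in(0,1)$, and $A\perp\{Z,M(c),Y_j(c,m)\}$ for all $c,j,m$. (c) $N$ is bounded, the potential outcomes have bounded second moments, and the density of $M$ given $(A,Z)$ is at least $f_{\min}>0$ on $\mM$.
\end{assumption}

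\begin{assumption}[Ignorable mediators]\label{as:ign}
$Y_j(c,m)\perp\{M(0),M(1)\}\mid A,Z$ for all $c,j,m$.
\end{assumption}

\begin{assumption}[Relation between the blocks]\label{as:block}
In Case II, where the blocks do not depend on $j$,
\[
E[\overline Y\{1,U(0),V(1)\}\mid U(0)=u,Z]=E[\overline Y\{1,u,V(1)\}\mid Z].
\]
In Case III, $U_j(0)\perp V_j(1)\mid Z$ for every $j$. Nothing is required in Case I.
\end{assumption}

These are Assumptions 1, 2, 5 and 6 of TCL, without their requirement that individuals in a cluster be identically distributed. For continuous mediators we follow the usual convention, as TCL do, that a conditional mean of $Y_j(c,m)$ may be evaluated at a value $m$ determined by the conditioning variables. For discrete mediators this is automatic.

Let $\eta_j(m)=E(Y_j\mid A=a,M=m,Z)$, and define the conditional densities
\[
f\ \text{ of } M\mid A=a,Z;\qquad p_j\ \text{ of } U_j\mid A=b,Z;\qquad q_j\ \text{ of } V_j\mid A=1,Z.
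\]
The integrals defining the estimands and functionals are taken to converge absolutely. In particular, with $y_j(m)=E(|Y_j|\mid A=a,M=m,Z)$,
\begin{equation}\label{eq:abs}
E\Big\{\frac{|w|}{N}\sum_{j=1}^N\int y_j\,p_jq_j\,dm\Big\}<\infty .
\end{equation}

\begin{theorem}\label{thm:id}
Under Assumptions \ref{as:design}--\ref{as:block}, $\theta$ equals
\begin{equation}\label{eq:functional}
\theta(P)=\frac{1}{E(w)}\,E\av{\int\eta_j\,p_jq_j\,dm}.
\end{equation}
\end{theorem}

This is Theorem 2 of TCL, and for $K=2$ it is their Theorem 1. Some of their lists of assumptions leave out Assumption \ref{as:ign}, although their proofs use it.

\section{Semiparametric efficient estimation and inference}\label{sec:est}

From now on $\theta$ denotes the functional \eqref{eq:functional}. Put $r_j=p_jq_j/f$ and $\Gamma=(\eta_j,p_j,q_j,r_j)_j$, and define
\begin{align}
\psi_j(\Gamma)={}&H_a\,r_j(M)\{Y_j-\eta_j(M)\}+H_b\int\eta_j(U_j,v)q_j(v)\,dv\nonumber\\
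&+H_1\int\eta_j(u,V_j)p_j(u)\,du+(1-H_b-H_1)\int\eta_j\,p_jq_j\,dm.\label{eq:psi}
\end{align}

\begin{theorem}\label{thm:eif}
Under Assumption \ref{as:design}, the EIF of $\theta$ is
\[
\varphi=\frac{\av{\psi_j(\Gamma)}-\theta w}{E(w)},
\]
provided that it has finite variance, as any EIF must. This holds both in the model that fixes only the treatment assignment mechanism and in the unrestricted model.
\end{theorem}

These are the three formulas in Theorem 3 of TCL. The three integrals in \eqref{eq:psi} are their $\wt\tau,\check\tau,\tau$ in Case II, and their $\wt\kappa,\check\kappa,\kappa$ in Case III. In Case I the block $V_j$ is empty, so the first integral is $\eta_j(M)$ and the other two both equal their $\eta_j^*=\int\eta_jp_j\,dm$. Hence $\psi_j=H_ar_j(Y_j-\eta_j)+H_b(\eta_j-\eta_j^*)+\eta_j^*$ in that case.

For estimation, divide the clusters at random into a fixed number of folds of nearly equal size. For each fold, fit $\wh\eta_j,\wh f,\wh p_j,\wh q_j$ on the other folds and put $\wh r_j=\wh p_j\wh q_j/\wh f$. Densities that coincide by definition receive the same fit, and $\wh q_j=1$ in Case I. The one-step estimator is
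\[
\wh\theta=\frac{\mP_I\big\langle\psi_j(\wh\Gamma)\big\rangle}{\mP_I(w)},
\]
where each cluster is evaluated at the fit that excludes its fold.

For functions $g_j$ of $(M,Z)$, let $\|g\|$ be the $L^2(P)$ norm of $\max_{j\le N}|g_j|$. This is the ordinary $L^2(P)$ norm when $g$ does not depend on $j$. Let $\delta_g$ be the largest value of $\|\wh g-g\|$ over the folds.

\begin{theorem}\label{thm:dml}
Suppose that Assumption \ref{as:design} holds and that (i) $w$ is bounded; (ii) $\wh\eta_j,\wh p_j,\wh q_j,\wh r_j$ are bounded by a constant; (iii) $\mathrm{Var}(Y_j\mid A=a,M,Z)$ is bounded by a constant; and (iv) $\delta_\eta+\delta_f+\delta_p+\delta_q=o_P(1)$. Then
\begin{equation}\label{eq:expansion}
\wh\theta-\theta=\mP_I(\varphi)+O_P(R)+o_P(I^{-1/2}),\qquad
R=\delta_\eta(\delta_f+\delta_p+\delta_q)+\delta_p\delta_q .
\end{equation}
In Cases I and II, $\delta_\eta$ may be replaced in $R$ by $\delta_{\overline\eta}$. In Case I with $a=b$, $R$ may be replaced by zero. If $R=o_P(I^{-1/2})$, then $\sqrt I(\wh\theta-\theta)$ is asymptotically normal with mean zero and variance equal to the efficiency bound $E(\varphi^2)$.
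\end{theorem}

In Case I we have $\delta_q=0$, and $\delta_{\overline\eta}(\delta_f+\delta_p)$ is bound (i) in Theorem 4 of TCL. Since $\|\wh g-g\|$ is their distance $d_2(\wh g,g)$, the quantity $R$ is their bound (ii) in Case II and their bound (iii) in Case III. The use of $\delta_{\overline\eta}\le\delta_\eta$ in Case II is a slight improvement.

\begin{remark}\label{rem:reading}
Theorem \ref{thm:dml} states three things that appear in the proof of TCL but not in their printed theorem. Their proof produces the term $o_P(I^{-1/2})$, bounds $\wh r_j$ by a constant, and treats the cross-fitted estimator. Section \ref{sec:examples} shows that the statement is false if any one of these is simply dropped. Given the other bounds in (ii), $\wh r_j$ is bounded whenever $\wh f$ is bounded away from zero.
\end{remark}

\begin{remark}
Lemma \ref{lem:bias} also explains multiple robustness. The estimating function is unbiased if at least one of $(\eta_j,r_j)$ and at least one of $(p_j,q_j)$ is correct. This includes each of the double, triple and conditional double robustness patterns described by TCL.
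\end{remark}

\section{Conclusion}\label{sec:conc}

The number of mediators, the order of an interaction and the presence of spillover enter the efficiency theory only through the sets $\mU_j$. The proofs of Theorem \ref{thm:eif} and of \eqref{eq:expansion} do not use the form of these sets. They therefore apply unchanged to other divisions of the mediators, such as spillover from a specified subset of neighbors. As in TCL, the convergence rates of the nuisance estimators are hypotheses, which must be checked for any particular density model.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Summary}

Section \ref{sec:proofs} proves the three theorems. Section \ref{sec:examples} contains the examples mentioned in Remark \ref{rem:reading}; they are not needed for the proofs.

\section{Proofs of technical results}\label{sec:proofs}

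\subsection{Proof of Theorem \ref{thm:id}}

Let $\mu_j(m)=E\{Y_j(a,m)\mid Z\}$. Randomization gives $Y_j(a,m)\perp A\mid Z$. Together with Assumption \ref{as:ign}, this gives $Y_j(a,m)\perp\{A,M(0),M(1)\}\mid Z$. Hence, for any $M^*\in\mM$ determined by $\{M(0),M(1),Z\}$,
\[
E\{Y_j(a,M^*)\mid A,M(0),M(1),Z\}=\mu_j(M^*).
\]
Taking $M^*=M(a)$ on the event $A=a$ shows, by consistency and positivity, that $\mu_j=\eta_j$ almost everywhere. In Cases I and III, take $M^*=(U_j(b),V_j(1))$, whose density given $Z$ is $p_jq_j$. In Case II, take $M^*=(u,V(1))$. The right side in Assumption \ref{as:block} is then $\int\overline\mu(u,v)q(v)\,dv$, which we integrate against the density $p$ of $U(0)$. In every case, multiplying by $w$ and averaging gives \eqref{eq:functional}. \qed

\subsection{Proof of Theorem \ref{thm:eif}}

\subsubsection{Preliminary}

Let $\wt\Gamma=(\wt\eta_j,\wt p_j,\wt q_j,\wt r_j)_j$ be any functions with the same arguments as those in $\Gamma$, such that the integrals below converge absolutely. No relation among them is required.

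\begin{lemma}\label{lem:bias}
If $A\sim\mathrm{Bernoulli}(\pi)$ is independent of $Z$, and $f>0$, then
\begin{align}
&E\{\psi_j(\wt\Gamma)\mid Z\}-\int\eta_jp_jq_j\,dm\nonumber\\
&\qquad=-\int(\wt\eta_j-\eta_j)(\wt r_j-r_j)f\,dm-\int\wt\eta_j(\wt p_j-p_j)(\wt q_j-q_j)\,dm.\label{eq:bias}
\end{align}
\end{lemma}

\begin{proof}
Omit $j$. Since $E(H_c\,g\mid Z)=E(g\mid A=c,Z)$, the four terms of \eqref{eq:psi} give
\[
E\{\psi(\wt\Gamma)\mid Z\}=\int\wt r(\eta-\wt\eta)f\,dm+\int\wt\eta\,(p\wt q+\wt pq-\wt p\wt q)\,dm .
\]
The last bracket equals $pq-(\wt p-p)(\wt q-q)$. Subtract $\int\eta pq\,dm$ and use $pq=rf$.
\end{proof}

We use the standard definition of the EIF relative to a tangent set \citep[Section 25.3]{vaart}. A \emph{path} is a family $P_t$ in the model with $dP_t/dP=1+ts+o(t)$ uniformly, where the score $s$ is bounded and has mean zero. The EIF is the element $\varphi$ of the closed linear span of the scores, called the tangent space, such that along every path
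\begin{equation}\label{eq:gradient}
\theta(P_t)-\theta(P)=t\,E(\varphi s)+o(t).
\end{equation}
Bounded scores are dense in the full tangent space of either model, so admitting further paths along which $\theta$ is differentiable does not change the EIF.

\subsubsection{Main proof}

Consider first the model with known assignment. Lemma \ref{lem:bias} with $\wt\Gamma=\Gamma$ gives $E(\varphi)=0$. Fix a path. By Bayes' rule, every conditional density under $P_t$ is the corresponding density under $P$ times $1+O(t)$, uniformly. Thus $f,p_j,q_j,r_j$ change by factors $1+O(t)$, and $\eta_j$ changes by $O(t)y_j$.

Now apply Lemma \ref{lem:bias} \emph{with $P_t$ as the true distribution and with the nuisance functions of $P$ as $\wt\Gamma$}. Each integrand on the right of \eqref{eq:bias} contains two differences, so each is $O(t^2)y_jp_jq_j$. Averaging under $P_t$ and using \eqref{eq:abs}, we obtain
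\[
E_t\av{\psi_j(\Gamma)}-\theta(P_t)E_t(w)=O(t^2).
\]
By the definition of $\varphi$, this says that
\[
\theta(P_t)-\theta(P)=\frac{E(w)}{E_t(w)}\,E_t(\varphi)+O(t^2)=t\,E(\varphi s)+o(t),
\]
which is \eqref{eq:gradient}.

It remains to place $\varphi$ in the tangent space. For $h\in L^2(P)$, let $h_A=E(h\mid A,Z)-E(h\mid Z)$. From \eqref{eq:psi}, $E\{\psi_j(\Gamma)\mid A,Z\}=\int\eta_jp_jq_j\,dm$, so $\varphi_A=0$. If $h$ is bounded with mean zero, then $\{1+t(h-h_A)\}\,dP$ preserves the law of $A$ given $Z$, so $h-h_A$ is a score. As $h\to\varphi$ in $L^2(P)$, these scores converge to $\varphi-\varphi_A=\varphi$.

In the unrestricted model, take a path with score $s$ and reset its law of $A$ given $Z$ to $\mathrm{Bernoulli}(\pi)$. This leaves $\theta(P_t)$ unchanged and changes the score to $s-s_A$. Since $E(\varphi s_A)=E(\varphi_As)=0$, \eqref{eq:gradient} holds there too. \qed

\subsection{Proof of Theorem \ref{thm:dml}}

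An $L^2$ limit of uniformly bounded functions is bounded. Hence (ii), (iv) and positivity show that $\eta_j,p_j,q_j$, and therefore $r_j$, are bounded almost everywhere. With (i) and (iii), this gives \eqref{eq:abs} and $E(\varphi^2)<\infty$. Positivity also implies that the ranges of the blocks have finite measure, and that
\begin{equation}\label{eq:norm}
E\int\max_{j\le N}g_j^2\,dm\le\|g\|^2/f_{\min}.
\end{equation}
Finally, the identity $(\wh r_j-r_j)f=\wh r_j(f-\wh f)+\wh p_j\wh q_j-p_jq_j$ gives
\begin{equation}\label{eq:ratio}
f_{\min}|\wh r_j-r_j|\le|\wh r_j-r_j|f\lesssim|\wh f-f|+|\wh p_j-p_j|+|\wh q_j-q_j|.
\end{equation}
Fix a fold and condition on the other folds. We bound the first two moments of $\Delta=\langle\psi_j(\wh\Gamma)-\psi_j(\Gamma)\rangle$.

\emph{Mean.} Insert \eqref{eq:ratio} into Lemma \ref{lem:bias} with $\wt\Gamma=\wh\Gamma$. The Cauchy--Schwarz inequality and \eqref{eq:norm} give
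\[
|E(\Delta)|\lesssim\delta_\eta(\delta_f+\delta_p+\delta_q)+\delta_p\delta_q=R.
\]
In Cases I and II, $\wh r_j-r_j$ does not depend on $j$. Averaging \eqref{eq:bias} over $j$ before taking absolute values then gives $\delta_{\overline\eta}$ in place of $\delta_\eta$. In Case I with $a=b$, we have $\wh r_j=r_j=\wh q_j=q_j=1$, so $E(\Delta)=0$.

\emph{Second moment.} Put $D_j=|\wh\eta_j-\eta_j|+|\wh f-f|+|\wh p_j-p_j|+|\wh q_j-q_j|$. The components of $\Gamma$ and $\wh\Gamma$ are bounded, so \eqref{eq:psi} and \eqref{eq:ratio} give
\begin{align*}
|\psi_j(\wh\Gamma)-\psi_j(\Gamma)|\lesssim{}&H_a\{1+|Y_j-\eta_j(M)|\}D_j(M)\\
&+H_b\int D_j(U_j,v)\,dv+H_1\int D_j(u,V_j)\,du+\int D_j\,dm.
\end{align*}
Given $Z$, the first term has second moment $\lesssim E\{D_j(M)^2\mid Z\}$, by (iii). Each of the other three has second moment $\lesssim\int D_j^2\,dm$, by the Cauchy--Schwarz inequality and the boundedness of $p_j$ and $q_j$. Hence \eqref{eq:norm} and (iv) give $E(\Delta^2)\lesssim\|D\|^2=o_P(1)$.

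By Chebyshev's inequality, applied conditionally, the average of $\Delta$ over the fold is $O_P(R)+o_P(I^{-1/2})$. Combining the finitely many folds,
\[
(\wh\theta-\theta)\,\mP_I(w)=E(w)\,\mP_I(\varphi)+O_P(R)+o_P(I^{-1/2}).
\]
Since $\mP_I(w)=E(w)+o_P(1)$ and $\mP_I(\varphi)=O_P(I^{-1/2})$, this proves \eqref{eq:expansion}. The last assertion follows from the central limit theorem and Theorem \ref{thm:eif}. \qed

\section{Examples for Remark \ref{rem:reading}}\label{sec:examples}

Let $N=w=1$. Let the covariate $X$ be uniform on $[0,1]$, let $M(0)$ and $M(1)$ be uniform on $\{0,1\}^K$, and let every potential outcome equal one standard normal variable $Y$. Take these variables and $A$ to be independent. In Case I with $(a,b)=(1,0)$, we have $\theta=0$, $\eta=0$, $f=p=2^{-K}$ and $r=1$. Set $\wh p=p$. Each example below has $\delta_\eta=0$, so $R=0$, and satisfies the regularity conditions printed in TCL.

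In the first two examples take $\wh\eta=0$ and a nonrandom $\wh f$. Then
\begin{equation}\label{eq:example}
\wh\theta-\theta-\mP_I(\varphi)=\mP_I\{H_1(\wh r-1)Y\}.
\end{equation}
Given all the values of $(X,A,M)$, this is centered normal with variance $I^{-1}\mP_I\{H_1^2(\wh r-1)^2\}$.

\emph{The term $o_P(I^{-1/2})$.} Let $\wh f\to f$ uniformly, with $\wh f\ne f$ everywhere. Then \eqref{eq:example} is nonzero with probability tending to one, so it is not $O_P(R)$.

\emph{The bound on $\wh r$.} Let $\wh f=f$ when $X>I^{-1/2}$. Otherwise let $\wh f$ give mass $2^{-K}I^{-2}$ to $m=0$ and spread the remaining mass evenly. Then $\wh f$ is bounded and $\delta_f\to0$. With probability tending to one, some treated cluster has $\wh r=I^2$. The variance of \eqref{eq:example} therefore diverges, and $|\wh\theta|\to\infty$ in probability.

\emph{Cross-fitting.} Use the whole sample, take $\wh f=f$, and let $\wh\eta$ be the indicator of the finitely many pairs $(M,X)$ observed in treated clusters. All $L^2(P)$ errors vanish. However, $\psi(\wh\Gamma)$ equals $(Y-1)/\pi+2^{-K}$ in the treated clusters and zero in the control clusters. The estimator thus converges to $\pi2^{-K}-1\ne\theta$. Without sample splitting, a restriction on the fitted functions, such as a Donsker condition, is needed.

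\end{document}
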